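# Bin covering without weighing the items

Claude

*Autonomous unpublished manuscript*

### Abstract

We study bin covering algorithms that know the order of the item sizes, but not the sizes, and can only test whether a set of items fills a bin. We give such an algorithm with asymptotic performance ratio 1. It keeps one bin open and never takes an item back. If $N$ bins can be filled, it loses at most $N/2^{\Omega(\sqrt{\log N})}$ of them. We show that, up to the constant in the exponent, this worst-case loss is optimal among all such algorithms that make polynomially many tests.

## 1 Introduction

An instance of *bin covering* is a list
$$L=(a_1,a_2,\dots,a_n)$$
of items with sizes $s(a_i)$. A bin is *filled* if its items have total size at least 1, and the aim is to fill as many bins as possible. All our lists are sorted:
$$1>s(a_1)\ge s(a_2)\ge\dots\ge s(a_n)>0 .$$
We write $s(I)$ for the total size of a set $I$ of items, and $\log$ for the binary logarithm.

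Let $OPT(L)$ be the largest number of bins that can be filled. Let $A(L)$ be the number filled by an algorithm $A$, or its expectation if $A$ is randomized. The *performance ratio* and the *loss* of $A$ are
$$R_A:=\liminf_{N\to\infty}\ \inf_{OPT(L)=N}\frac{A(L)}{N},\qquad \Delta_A(N):=\sup_{OPT(L)\le N}\bigl(OPT(L)-A(L)\bigr).$$
In particular, $\Delta_A(N)=o(N)$ implies $R_A=1$.

Csirik, Frenk, Labbé and Zhang [2] introduced the heuristics Simple ($SI$) and Improved Simple ($ISI$), with ratios $2/3$ and $3/4$. Once the list is sorted, $SI$ never needs the size of an item. It only needs to know whether certain items fill a bin. We ask how well bins can be covered with this information alone.

A *filling test* names a set $I$ of items and is told whether $s(I)\ge1$. We call an algorithm **blind** if it is given $n$, learns about the sorted list only through filling tests, and outputs a packing.

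To include $ISI$ as well, we define a *comparison of order $h$*. It names integers $\lambda_0,\lambda_1,\dots,\lambda_n$ with $\sum_{i=1}^n|\lambda_i|\le h$ and is told whether
$$\sum_{i=1}^n\lambda_i s(a_i)\ge\lambda_0 .$$
An algorithm is **$h$-blind** if it may use both kinds of test. Every blind algorithm is $h$-blind for all $h$.

Let $q_A(n)$ be the largest number of tests that $A$ can make on a list of at most $n$ items. With $2^n$ filling tests one can find an optimal packing, so the question concerns algorithms that make few tests.

We determine the best possible loss up to a constant in the exponent. On the one hand, there is a deterministic polynomial-time blind algorithm $TB$ with $q_{TB}(n)\le n$ and
$$\Delta_{TB}(N)\le 108\,N\cdot2^{-\frac1{11}\sqrt{\log N}}. \tag{1}$$
On the other hand, fix integers $h\ge2$ and $p\ge1$. Every $h$-blind algorithm $A$, randomized or not, with $q_A(n)\le n^p$ for all large $n$ satisfies
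$$\Delta_A(N)\ge N\cdot2^{-6h\sqrt{p\log N}} \tag{2}$$
for all large $N$.

Thus the sizes are not needed for ratio 1, but polynomially many tests cannot achieve a loss of $O(N^{1-\gamma})$ for any $\gamma>0$. The lower bound uses no complexity assumption. Both results are asymptotic, and the constants in $TB$ are far too large for practical use.

## 2 Preliminary results

The simplest blind algorithm is **Dual Next Fit** ($DNF$), which adds items to a bin until it is filled and then starts a new one. Each filled bin has content less than 2, and less than 1 is left over. Hence
$$OPT(L)\le s(L)<2\,OPT(L)+1. \tag{3}$$

**Simple** starts each bin with the longest prefix of the remaining list that does not fill it, and completes the bin with the smallest remaining items. This takes $O(n)$ filling tests.

**Improved Simple** also compares sizes with $1/2$ and $1/3$, and compares one item with a pair of items. It is therefore 3-blind, again with $O(n)$ tests. The ratios of these three algorithms are known (cf. [1], [2]).

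**Lemma 1** $R_{DNF}=1/2$, $R_{SI}=2/3$ *and* $R_{ISI}=3/4$.

To our knowledge, no ratio above $2/3$ has been proved before for a blind algorithm with polynomially many tests.

When the sizes are known, the question in [2] whether $3/4$ can be exceeded was settled by the asymptotic approximation scheme of Csirik, Johnson and Kenyon [3]. Jansen and Solis-Oba [11] gave a scheme whose running time and additive term are polynomial in $1/\varepsilon$. Both schemes compute with the sizes. Theorem 10 below shows that the second guarantee cannot be obtained blindly. If the items must be packed on-line in an arbitrary order, no deterministic algorithm exceeds $1/2$ even with known sizes (cf. [4]).

Restricted access to sorted data has been studied for related problems. Liu, Sidney and van Vliet [13] schedule jobs knowing only the order of their lengths. Liu and Sidney [12] treat classical bin packing when the order and some of the sizes are known. Fujiwara, Atsumi and Yamamoto [8] consider packing algorithms that see only the two ends of the sorted list.

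We use several known ideas:

- Grouping items by rank is due to Fernandez de la Vega and Lueker [7]. For bin covering, the division into large, medium and small items by rank comes from [3].
- The linear program over patterns goes back to Gilmore and Gomory [9].
- The exchange in Lemma 4 is that of Eisenbrand and Shmonin [5], in the form used by Jansen, Klein and Verschae [10] to obtain patterns of logarithmic support. In [10] it is applied to integer sizes. Our sizes are unknown and cannot be rounded, so we apply it to rounded dual weights.
- The lower bound hides one exceptional set by a small perturbation, as in Erickson's adversary argument for linear decision trees [6]. The numbers in Lemma 7 are built with the usual greedy construction of Sidon-type sets.

Apart from standard facts on linear programming, the proofs below are self-contained.

## 3 A new blind algorithm

The algorithm spends some bins on trials and then repeats the successful trials many times. The trials must be chosen with care. In the bad lists of [2], a single bin swallows all the tiny items and thereby destroys a constant fraction of the optimum. We therefore take trial items evenly from the whole list.

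The right spacing depends on $s(L)$, which we first estimate. For a positive integer $q$, let $L^{(q)}$ be the set of items whose index is divisible by $q$.

**Lemma 2** *Let $s(L)\ge1$, and let $Q$ be the largest power of two with $s(L^{(Q)})\ge1$. Then*
$$Q/2\le OPT(L)<4Q .$$

**Proof.** Pad the list with items of size zero and cut it into blocks of $q$ consecutive items. The size of the last item of a block is at most the average size in that block, and at least the average size in the next block. The first block has total size less than $q$. Hence
$$s(L)/q-1<s(L^{(q)})\le s(L)/q .$$
Taking $q=Q$ and $q=2Q$ gives $Q\le s(L)<4Q$. The claim follows from (3), since $Q$ is an integer. □

Let $m=2^\mu$, where $\mu\ge2$ is an integer and $m^2\le Q$. Put
$$g=\frac Qm,\qquad g'=g-\frac gm,\qquad u=4m^2,\qquad d=4m^3,\qquad D=d+u\le5m^3 .$$
All these numbers are integers. Write the list row by row into a table with $g$ columns:
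$$\begin{array}{cccc} a_1&a_2&\cdots&a_g\\ a_{g+1}&a_{g+2}&\cdots&a_{2g}\\ \vdots&\vdots&&\vdots\end{array}$$
The table is continued by dummy items of size zero, which are skipped when packing.

We combine the rows into $D$ *layers*. For $i\le d$, layer $i$ is row $i$. For $d<i\le D$, layer $i$ consists of the rows $i,i+u,i+2u,\dots$ The *piece* $P_{ij}$ is the set of items of layer $i$ in column $j$. Since the list is sorted,
$$s(P_{i1})\ge s(P_{i2})\ge\dots\ge s(P_{ig})=:\sigma_i . \tag{4}$$
Column $g$ contains $L^{(Q)}$. Therefore every column has total size at least 1.

A *pattern* is a vector $c=(c_1,\dots,c_D)$ of nonnegative integers with $\sum_i c_i\le2D$. It stands for a bin with $c_i$ pieces of layer $i$. A pattern is *good* if $\sigma\cdot c\ge1$, and *sparse* if it has at most $12\mu$ nonzero entries. A sparse pattern is described by at most $12\mu$ pairs $(i,c_i)$, so the number $T$ of sparse patterns satisfies
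$$T\le(2D^2+1)^{12\mu}\le(m^9)^{12\mu}=2^{108\mu^2}. \tag{5}$$

For a set $\mathcal P$ of nonzero patterns we consider the linear program
$$\max\Bigl\{\sum_{c\in\mathcal P}x_c\ \Bigm|\ \sum_{c\in\mathcal P}c_ix_c\le g'\ \ (1\le i\le D),\ \ x\ge0\Bigr\}. \tag{6}$$

We can now define the algorithm **Trial Bins** ($TB$). It packs one item at a time, tests the content of the open bin after each item, and closes the bin as soon as it is filled.

**Phase I.** (Finding the scale)

1. Order the items by the largest power of two dividing their index, higher powers first. Pack them in this order into the first bin until it is filled. If the items run out before that, stop.
2. Let $Q$ be the largest power of two dividing the index of the last packed item. Put $\mu=\lfloor\sqrt{\log Q}/11\rfloor$. If $\mu<2$, pack the remaining items by $DNF$ and stop. Otherwise form the table above, using the original indices.

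**Phase II.** (Trials)

1. Give each sparse pattern its own block of $2D$ columns, chosen among the columns $g'+1,\dots,g-1$.
2. For each sparse pattern $c$, open a bin and pack into it $c_i$ pieces of layer $i$ from the block of $c$, for $i=1,\dots,D$. If the bin is filled during this process, *accept* $c$. Otherwise complete the bin with other items of the block.

**Phase III.** (Repeating the successful trials)

1. Let $\mathcal P$ be the set of accepted patterns. Find a basic optimal solution $x$ of (6).
2. For each $c\in\mathcal P$, pack $\lfloor x_c\rfloor$ bins according to $c$, using pieces from the columns $1,\dots,g'$.
3. Pack the remaining items by $DNF$.

For the analysis we first translate an optimal packing into good patterns, and then make these patterns sparse. Lemmas 3–5 hold for every $m=2^\mu$ with $\mu\ge2$ and $m^2\le Q$.

**Lemma 3** *There are $N'$ good patterns, not necessarily distinct, with*
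$$OPT(L)-2g\le N'\le OPT(L),$$
*whose sum is at most $g+g/m$ in every coordinate.*

**Proof.** Let $e_\rho$ be the size of the last item of row $\rho$. Every item of row $\rho+1$ has size at most $e_\rho$. For $i\le d$ we have $\sigma_i=e_i$, and for $i>d$ we have
$$\sigma_i\ge\sigma_D=e_D+e_{D+u}+e_{D+2u}+\cdots\ge\frac1u\sum_{\rho\ge D}e_\rho . \tag{7}$$

Take the filled bins of an optimal packing, and discard the at most $g$ bins that contain an item of row 1. In the other bins we replace the items by *tokens*, where a token of layer $i$ has size $\sigma_i$. There are three cases.

i) An item of row $\rho$, where $2\le\rho\le d+1$, is replaced by a token of layer $\rho-1$. This uses at most $g$ tokens of each of the layers $1,\dots,d$.

ii) The rows $d+2,\dots,D$ contain fewer than $ug=d\cdot g/m$ items, each of size at most $e_d$. Each of these can be replaced by a token of any of the layers $1,\dots,d$. We do so using at most $g/m$ further tokens per layer.

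iii) By (7), the rows after row $D$ have total size at most $g\sum_{\rho\ge D}e_\rho\le gu\sigma_D$. If they contribute $v>0$ to a bin, then $\sigma_D>0$, and we replace this contribution by $\lceil v/\sigma_D\rceil$ tokens from the layers $d+1,\dots,D$. The total number of these tokens is at most
$$gu+OPT(L)\le gu+4Q=u\,(g+g/m).$$
So we can choose them with at most $g+g/m$ from each of these $u$ layers.

No replacement decreases the content of a bin. Altogether at most $2gD$ tokens are used, so at most $g$ bins receive more than $2D$ tokens. Discard these bins too. The token counts of the remaining bins are the required patterns. □

**Lemma 4** *Let $w_1,\dots,w_D\ge0$ have sum 1. For every good pattern $c$ there is a good sparse pattern $c'$ with*
$$w\cdot c'\le w\cdot c+\frac1{m^2}.$$

**Proof.** Put $\kappa=2Dm^2$ and $W_i=\lceil\kappa w_i\rceil$, so that $\sum_iW_i\le\kappa+D$. Consider the patterns $c'$ with
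$$\sum_ic'_i=\sum_ic_i\qquad\text{and}\qquad W\cdot c'=W\cdot c. \tag{8}$$
Among those that maximize $\sigma\cdot c'$, choose the lexicographically largest. Since $c$ itself satisfies (8), the chosen pattern $c'$ is good. Moreover,
$$w\cdot c'\le\frac{W\cdot c'}\kappa=\frac{W\cdot c}\kappa\le w\cdot c+\frac{2D}\kappa=w\cdot c+\frac1{m^2}.$$

Suppose that two different subsets of the support of $c'$ have the same cardinality and the same total $W$-weight. Let $v\ne0$ be the difference of their indicator vectors. Then $c'+v$ and $c'-v$ are both patterns satisfying (8). If $\sigma\cdot v\neq0$, one of them has a larger scalar product with $\sigma$ than $c'$. If $\sigma\cdot v=0$, both are maximizers, and one is lexicographically larger than $c'$. Either case contradicts the choice of $c'$.

Hence a subset of the support is determined by its cardinality and its $W$-weight. If the support has $t$ elements, this gives
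$$2^t\le(D+1)(\kappa+D+1)\le6m^3\cdot11m^5\le m^{12},$$
where we used $m\ge4$. Thus $t\le12\mu$. □

**Lemma 5** *If $\mathcal P$ contains every good sparse pattern, then the value of (6) is at least $OPT(L)-26g$.*

**Proof.** Take the $N'$ patterns of Lemma 3. If $N'=0$, there is nothing to prove. Otherwise $\mathcal P$ is nonempty by Lemma 4.

By duality there is a vector $y\ge0$ such that $y\cdot c\ge1$ for all $c\in\mathcal P$ and the value of (6) is $g'Y$, where $Y=\sum_iy_i>0$. Put $w=y/Y$. Every good sparse pattern has $w$-weight at least $1/Y$. By Lemma 4, every good pattern has $w$-weight at least $1/Y-1/m^2$. Summing over our $N'$ patterns gives
$$\frac{N'}Y-\frac{N'}{m^2}\le g+\frac gm .$$
Since $N'<4Q=4gm$, it follows that $N'/Y\le g(1+5/m)$. Therefore
$$g'Y\ge\frac{1-1/m}{1+5/m}\,N'\ge N'-\frac{6N'}m\ge N'-24g\ge OPT(L)-26g. \qquad\square$$

**Theorem 6** *$TB$ is a polynomial-time blind algorithm that makes at most $n$ tests, keeps one bin open and never removes a packed item. It satisfies (1) for all $N\ge1$. In particular, $R_{TB}=1$.*

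**Proof.** If the first bin is never filled, then $OPT(L)=0$. Otherwise the filled bin is contained in $L^{(Q)}$, and it contained all of $L^{(2Q)}$ before it was filled. So Phase I finds the number $Q$ of Lemma 2.

Suppose that $\mu\ge2$. We check that all steps can be carried out. By (5),
$$11m^5T\le2^{7\mu+108\mu^2}\le2^{121\mu^2}\le Q,$$
and hence
$$2DT+1\le11m^3T\le Q/m^2=g/m .$$
Thus the table is defined and has enough columns for Phase II. Phase I has touched only column $g$. Every trial bin can be completed, because each column has size at least 1. In Phase III, the constraints of (6) ensure that there are enough pieces. The program (6) has at most $T\le Q\le n$ variables and $D\le n$ constraints, so the running time is polynomial.

We now use (4) twice. First, a trial piece of layer $i$ has size at least $\sigma_i$, so every good sparse pattern is accepted. Second, a piece in the columns $1,\dots,g'$ is at least as large as every trial piece of the same layer. So every bin in step 2 of Phase III is filled.

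A basic solution of (6) has at most $D\le g$ nonzero entries. By Lemma 5,
$$TB(L)\ge\sum_{c\in\mathcal P}\lfloor x_c\rfloor\ge OPT(L)-27g. \tag{9}$$

Put $f(x)=x\cdot2^{-\sqrt{\log x}/11}$. The choice of $\mu$ gives $g\le2f(Q)$, and so
$$OPT(L)-TB(L)\le54f(Q).$$
This also holds if $\mu<2$, because then $f(Q)>Q/4$ and $OPT(L)<4Q$.

Finally, $f$ is increasing on the positive integers. If $OPT(L)\le N$, then $Q\le2N$, and so $f(Q)\le f(2N)\le2f(N)$. This proves (1). □

## 4 Bad lists for blind algorithms

We now show that the bound of Theorem 6 has the right form. We construct many lists that share the same order and give the same answers to all comparisons. Each list has one hidden combination of sizes that fills a bin exactly, and an algorithm that misses this combination loses many bins. The construction rests on the following numbers.

**Lemma 7** *Fix $h\ge2$. For $k>h$ and $r=2^k$ there are positive integers $B$ and $b_{ij}$ $(0\le i<k,\ 1\le j\le r)$, and a set $\Omega$ of vectors $\omega=(\omega_0,\dots,\omega_{k-1})\in\{1,\dots,r\}^k$, with the following properties.*

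*a) A sum of numbers $b_{ij}$, with repetitions allowed, equals $B$ if and only if its terms are $b_{0,\omega_0},\dots,b_{k-1,\omega_{k-1}}$ for some $\omega\in\Omega$.*

*b) If $\Lambda_{ij}$ are integers with $\sum|\Lambda_{ij}|\le h$ and $\sum\Lambda_{ij}b_{ij}$ is a multiple of $B$, then all $\Lambda_{ij}$ are zero. In particular, the $b_{ij}$ are distinct.*

*c) $b_{ij}\le2B/k$, $\ B\le k^{O(1)}2^{(h+1)k}$ and $|\Omega|\ge2^{k^2-O(k)}$, where the implied constants depend only on $h$.*

**Proof.** Let $Z=(2kr)^h$. We first choose $kr$ numbers $z_{ij}\in\{1,\dots,Z\}$ that satisfy no nontrivial integer relation $\sum\Lambda_{ij}z_{ij}=0$ with $\sum|\Lambda_{ij}|\le h$. This can be done one number at a time. A value $z$ is excluded only if one of $z,2z,\dots,hz$ is a signed sum of at most $h-1$ earlier numbers, with repetitions allowed. This excludes at most $h(2kr)^{h-1}<Z$ values.

Put $F=kZ$ and $U=k2^kF$. For each of the $r^k$ vectors $\omega$, the sum $\sum_iz_{i,\omega_i}$ lies in $\{1,\dots,F\}$. Let $X$ be a most frequent value of this sum, and let $\Omega$ be the set of vectors attaining it. Then $|\Omega|\ge r^k/F$. Define
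$$b_{ij}=U+2^iF+z_{ij},\qquad B=kU+(2^k-1)F+X .$$
We have
$$U<b_{ij}\le(1+1/k)U,\qquad kU<B\le(k+1)U, \tag{10}$$
and c) follows.

The "if" part of a) is immediate. Conversely, a sum equal to $B$ has exactly $k$ terms by (10). The sum of their $z$-parts lies in $\{1,\dots,F\}$ and is congruent to $X$ modulo $F$, so it equals $X$. Hence the $k$ powers $2^i$ belonging to the terms add up to $2^k-1$. Repeatedly merging two equal powers lowers the number of terms and ends in the binary expansion of $2^k-1$. That expansion has $k$ terms, so no merging is possible. Thus each $i$ occurs exactly once, which proves a).

In b), the sum $\sum\Lambda_{ij}b_{ij}$ has absolute value at most $(k-1)(1+1/k)U<B$, so it is zero. Then $\sum\Lambda_{ij}z_{ij}$ is a multiple of $F$ of absolute value at most $hZ<F$, so it is zero too. By the choice of the $z_{ij}$, all $\Lambda_{ij}$ vanish. □

**Lemma 8** *For every $h\ge2$ there is a $k_0$ such that the following holds for all integers $k\ge k_0$ and $\ell\ge1$. If $A$ is an $h$-blind algorithm, possibly randomized, with*
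$$q_A(\ell\,2^{4hk})\le2^{k^2/2},$$
*then there is a list $L$ of at most $\ell\,2^{4hk}$ items, each of size at most $2/k$, with*
$$A(L)\le OPT(L)-\ell/2 .$$

**Proof.** Take the numbers of Lemma 7 and put
$$C=(h+1)B,\qquad M=\ell(C+1),\qquad V=Mkr(C+1).$$

*The lists.* Each item $a$ has an integer *nominal size* $\beta(a)$. For each pair $(i,j)$ there are $M$ *large* items of *type* $(i,j)$, with nominal size $(h+1)b_{ij}$. For each large item $a$ we add $C+1-\beta(a)$ *small* items of nominal size 1. The total nominal size is $V$. By Lemma 7c), for large $k$ the number of items satisfies
$$n\le V=\ell kr(C+1)^2\le\ell\,k^{O(1)}2^{(2h+3)k}\le\ell\,2^{4hk}.$$

Let $\eta=1/(V+1)$. In the list $L_0$, every item $a$ has size $(\beta(a)-\eta)/C$. For $\omega\in\Omega$, the list $L_\omega$ differs from $L_0$ only in that the items of the $k$ types $(i,\omega_i)$ have size $\beta(a)/C$. All sizes lie in $(0,2/k]$. Sorting by nominal size sorts all these lists at once, so we index their items in the same way.

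*Filling tests.* Call a set an *$\omega$-set* if it consists of exactly one item of each type $(i,\omega_i)$. Since $n\eta<1$, a set of nominal size at least $C+1$ fills a bin in every list. A set of nominal size at most $C-1$ fills a bin in none. A set of nominal size $C$ does not fill a bin in $L_0$. It does so in $L_\omega$ exactly when all its items have types $(i,\omega_i)$, which by Lemma 7a) means that it is an $\omega$-set.

Hence the answer to a given filling test differs from its answer on $L_0$ for at most one list $L_\omega$.

*Comparisons.* Consider a comparison of order $h$, and put
$$\theta=\sum_{\nu=1}^n\lambda_\nu\beta(a_\nu)-\lambda_0C .$$
In each of our lists, $C\bigl(\sum_\nu\lambda_\nu s(a_\nu)-\lambda_0\bigr)$ differs from the integer $\theta$ by at most $h\eta<1$. If $\theta\ne0$, the answer is therefore the same in all lists.

Suppose that $\theta=0$. Let $\Lambda$ be the sum of the coefficients of the small items, and $\Lambda_{ij}$ the corresponding sum for type $(i,j)$. Then
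$$\Lambda+(h+1)\sum\Lambda_{ij}b_{ij}=(h+1)\lambda_0B .$$
Thus $\Lambda$ is divisible by $h+1$, and $|\Lambda|\le h$ forces $\Lambda=0$. By Lemma 7b) all $\Lambda_{ij}$ vanish, and then so does $\lambda_0$. Within each list, items of equal nominal size have equal size. So the comparison reads $0\ge0$ in every list. We conclude that no comparison distinguishes any two of our lists.

*The optimum.* In $L_\omega$, form $M$ disjoint $\omega$-sets. Put every other large item into its own bin, and complete that bin with small items to nominal size $C+1$. Pack the remaining small items in groups of $C+1$. This gives
$$OPT(L_\omega)\ge M+\frac{V-MC}{C+1}=Mkr+\ell. \tag{11}$$

On the other hand, suppose that a packing of $L_\omega$ fills $\varphi$ bins, of which $\pi_\omega$ are $\omega$-sets. Counting nominal size gives $\varphi(C+1)-\pi_\omega\le V$, that is,
$$\varphi\le Mkr+\frac{\pi_\omega}{C+1}. \tag{12}$$

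*The algorithm.* Fix the random choices of $A$ and run it on $L_0$. It makes $q\le2^{k^2/2}$ tests and outputs a packing. For all but at most $q$ vectors $\omega$, it receives the same answers on $L_\omega$ and so outputs the same packing.

Let $\pi_\omega$ be the number of bins of this packing that are $\omega$-sets. Each such bin contains one of the $Mr$ items of the types $(0,j)$, so $\sum_\omega\pi_\omega\le Mr$. On the exceptional lists the loss is nonnegative. By (11) and (12),
$$\sum_{\omega\in\Omega}\bigl(OPT(L_\omega)-A(L_\omega)\bigr)\ge(|\Omega|-q)\,\ell-\frac{Mr}{C+1}=(|\Omega|-q-r)\,\ell .$$
By Lemma 7c), the right-hand side is at least $|\Omega|\ell/2$ for large $k$. This bound is preserved when we average over the random choices. Hence some $L_\omega$ has the required property. □

**Theorem 9** *Let $h\ge2$ and $p\ge1$ be fixed. Let $A$ be an $h$-blind algorithm, possibly randomized, with $q_A(n)\le n^p$ for all large $n$. Then (2) holds for all large $N$. This remains true if the loss is measured only on lists whose sizes are below a fixed positive constant.*

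**Proof.** Put
$$k=\Bigl\lceil\sqrt{2p\log N}\,\Bigr\rceil,\qquad \ell=\lfloor N2^{-4hk}\rfloor .$$
For large $N$ we have $k\ge k_0$, $\ell\ge1$ and
$$q_A(\ell\,2^{4hk})\le q_A(N)\le N^p\le2^{k^2/2}.$$
The list given by Lemma 8 has at most $N$ items, so its optimum is at most $N$. Since $4\sqrt2<6$, for large $N$ we obtain
$$\Delta_A(N)\ge\frac\ell2\ge N\,2^{-4hk-2}\ge N\,2^{-6h\sqrt{p\log N}} .$$
The last claim holds because the bound $2/k$ on the sizes tends to zero. □

Theorems 6 and 9 show that taking items back, keeping many bins open, randomization and comparisons of bounded order can change only the constant in the exponent, as long as the number of tests is polynomial.

The same lemmas tell us how many tests a prescribed accuracy requires. Here the algorithm need not test the bins that it outputs.

**Theorem 10** *a) For $0<\varepsilon\le1/2$ there is a deterministic blind algorithm $A$ with $A(L)\ge(1-\varepsilon)OPT(L)-O(\varepsilon^{-5})$ for all lists $L$, and*
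$$q_A(n)\le\log\log n+2^{O(\log^2(1/\varepsilon))}\qquad(n\ge2).$$

*b) For every $h\ge2$ there are $\alpha,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $K\ge0$. Let $A$ be an $h$-blind algorithm, possibly randomized, with $A(L)\ge(1-\varepsilon)OPT(L)-K$ for all lists $L$. Then*
$$q_A(n)\ge2^{\alpha\log^2(1/\varepsilon)}\qquad\text{for all } n\ge(K+1)/\varepsilon,$$
*and $q_A(n)\ge\log\log n-4$ for all large $n$.*

**Proof.** a) Let $m=2^\mu$ satisfy $54/\varepsilon\le m<108/\varepsilon$. The sets $L^{(2^j)}$ are nested. So binary search finds $Q$, or finds that $s(L)<1$, with at most $\lceil\log(\log n+2)\rceil$ tests. If $s(L)<1$ or $Q<11m^5$, then $OPT(L)<44m^5$ and any packing will do.

Otherwise $g/m>2D$. Test every sparse pattern on the same block of columns $g'+1,\dots,g'+2D$, using one test per pattern and packing nothing. By (5) this takes at most $2^{108\mu^2}$ tests. Then output the bins of step 2 of Phase III, each with all its prescribed pieces. As in (9), the loss is at most
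$$27g=\frac{27Q}m\le\frac{54\,OPT(L)}m\le\varepsilon\,OPT(L).$$

b) Put
$$k=\Bigl\lfloor\frac1{4h}\log\frac1{4\varepsilon}\Bigr\rfloor,\qquad\ell=\lfloor4K\rfloor+1,$$
and choose $\varepsilon_0\le1/2$ so small that $k\ge k_0$. On lists of at most $\ell2^{4hk}$ items, $A$ loses at most
$$\varepsilon\ell2^{4hk}+K\le\ell/4+K<\ell/2 .$$
Lemma 8 therefore gives $q_A(\ell2^{4hk})>2^{k^2/2}$. Since $\ell2^{4hk}\le(K+1)/\varepsilon$, the first bound follows.

For the second bound, let $J=\lfloor\log n\rfloor$. For $1\le j\le J$, let $H_j$ be the list of $2^J$ items of size $2^{-j}$, so that $OPT(H_j)=2^{J-j}$. A bin with $\nu$ items is filled in $H_j$ only if $2^j\le\nu$, and
$$\sum_{j:\,2^j\le\nu}\frac1{OPT(H_j)}\le\frac{2\nu}{2^J}.$$
Hence the fractions of the optimum that one fixed packing attains on $H_1,\dots,H_J$ add up to at most 2.

For fixed random choices, $A$ has at most $2^{q_A(n)}$ different outputs on these lists. Averaging over the random choices, we obtain
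$$2^{q_A(n)+1}\ge\sum_{j=1}^J\frac{A(H_j)}{OPT(H_j)}\ge(1-\varepsilon)J-2K\ge\frac{\log n}8$$
for all large $n$. □

In particular, for fixed $h$, no $h$-blind approximation scheme has both an additive term polynomial in $1/\varepsilon$ and a number of tests polynomial in $n$ and $1/\varepsilon$.

## 5 Open question

The constants in the exponents of (1) and (2) are far apart. Is there a constant $\alpha$ such that the best loss of a blind algorithm with $O(n)$ tests is $N\cdot2^{-(\alpha+o(1))\sqrt{\log N}}$, and if so, what is its value?
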